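# What Each Calibration Level Buys: Sharp Rates for the Iterated Bayesian Bootstrap of a Pareto-Type Mean with Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Informative Bayesian Double Bootstrap (IBDB) of Campirán García combines an informative Dirichlet level with a calibration level. Its only validity theorem assumes finite variance. We determine how much calibration can achieve without that assumption. We study upper confidence limits for the mean of a population whose quantiles are within a constant factor of Pareto quantiles of index $a\in(1,2)$. The prior atoms and concentration are bounded, resampling distributions are exact, and the percentile level is calibrated $k-1$ times without restriction. For each $k$ and all $a$ close enough to 1, a nominal error $\gamma\le1/4$ becomes a large-sample error $\gamma^{\Theta((a-1)^{1/k})}$. Thus each level improves the order of the coverage, but no fixed number of levels restores it. For every $a\in(1,2)$, $k\ge2$ and fixed $\gamma\le 1/4$, the expected excess of the limit over the sample mean has exact order $n^{1/a-(a-1)/(k-1)}$. It diverges for the double bootstrap exactly when $a$ is below the golden ratio, and always when $k\ge3$. Finally, if the calibrated level is bounded away from zero, as in the IBDB, coverage is $O(a-1)$ at every sample size, even with prior atoms drawn from the true population and arbitrary data-independent weights.

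**Keywords:** double bootstrap; Bayesian bootstrap; prepivoting; coverage calibration; infinite variance; lower bounds

**MSC:** 62F40; 62G09; 62G15; 62G32

## 1. Introduction

A percentile interval from the bootstrap of Efron [2] or of Rubin [3] can be calibrated by a second round of resampling [4,5], and the calibration can itself be calibrated. For smooth statistics with enough moments, Hall and Martin [6] showed that each round lowers the order of the coverage error. For a mean with heavy tails and infinite variance, Athreya [7] showed that the ordinary bootstrap is inconsistent. The expansions behind the theory of iteration are then unavailable.

Campirán García [1] proposed the IBDB with heavy-tailed problems in view. Its outer level adds prior atoms to the data, and its inner level calibrates the percentile within a bounded band. That paper proves a support ceiling for intervals confined to the sample range, and first-order validity at a fixed level for a mean with finite variance. It leaves open the regime in which the moment condition fails, while noting that its simulations for the standard deviation are most interesting there. It also argues that the contribution of the second level is calibration.

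We measure that contribution, and the contribution of every further level, for a Pareto-type mean with tail index $a\in(1,2)$. Let $U_k$ be the upper confidence limit after $k-1$ rounds of the IBDB's calibration, applied to one endpoint with the band removed. The nominal error is $\gamma\le1/4$. In the first two results below, the prior atoms and concentration are bounded.

- **Principal result (coverage).** For each $k$ and all $a$ close enough to 1, the large-sample probability that $U_k$ falls below the mean lies between $\gamma^{C(a-1)^{1/k}}$ and $\gamma^{c(a-1)^{1/k}}$. The constants do not depend on $a$ or $\gamma$. At fixed $\gamma$, one level gives coverage of order $a-1$, two levels give $\sqrt{a-1}$, and $k$ levels give the $k$th root (Proposition 2).

- **The cost (length).** For every $a\in(1,2)$, the normalized excess $n^{1-1/a}(U_k-\bar X)$ has tail exponent $a/k$ in large samples. For $k\ge2$, the expectation of $(U_k-\bar X)_+$ has order $n^{1/a-(a-1)/(k-1)}$ (Proposition 3).

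- **The limit of prior information.** With the band in place, coverage remains $O(a-1)$ even when the base measure is the true population. This holds for all sample sizes, resolutions and data-independent concentrations (Proposition 4).

Section 2 gives an example and defines the procedure. Section 3 determines the size of $U_k$ at a fixed sample, up to constants. Section 4 derives the three results. Section 5 discusses related work and limitations.

## 2. From the IBDB to a $k$-Level Construction

### 2.1. Motivating Example

The following calculation is heuristic and is not used in the proofs. Suppose one observation equals a large number $M$, the next few are of order one, and the rest are smaller. Rubin's weights have exponential tails, so the percentile at level $e^{-t}$ exceeds the sample mean by about $Mt/n$.

About half of the synthetic samples omit the large observation. Their means fall short of their targets by about $M/n$, and they must bridge this gap using observations of order one. They need a level $e^{-t}$ with $t$ of order $M$. Calibration applies that level to the original sample, which does contain $M$. The resulting excess is of order $M^2/n$.

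Each further level multiplies the excess by another factor of order $M$. On this scale, the unobserved tail of a Pareto population contributes about $1/\{n(a-1)\}$ to the mean. Coverage therefore requires $M^k\gtrsim1/(a-1)$, which has probability about $(a-1)^{1/k}$ when $a$ is near 1.

### 2.2. Definition of the Procedure

For $a\in(1,2)$ and $A\ge1$, let $\mathcal P(a,A)$ be the set of laws $F$ whose upper quantile function $Q(u)=F^{-1}(1-u)$ satisfies

$$A^{-1}u^{-1/a}\le Q(u)\le Au^{-1/a},\qquad 0<u<1. \tag{1}$$

The Pareto law has $A=1$. After a shift, any law that is bounded below and has $1-F(z)\asymp z^{-a}$ satisfies (1) for some $A$. The observations $X_1,\dots,X_n$, $n\ge2$, are i.i.d. from $F\in\mathcal P(a,A)$, with mean $\mu$.

Given a sample $x$, an outer draw is

$$F^*=(1-\omega)\sum_{i=1}^nW_i\delta_{x_i}+\omega G^*. \tag{2}$$

Here $W\sim\mathrm{Dirichlet}(1,\dots,1)$, $\omega\sim\mathrm{Beta}(\beta,n)$, and $G^*$ is a random probability measure on $[A^{-1},A]$. The three are independent given $x$. The concentration $\beta\in[0,\bar\beta]$ and the law of $G^*$ may depend on $x$. The case $\beta=0$ means $\omega=0$ and is Rubin's bootstrap.

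By Dirichlet aggregation, (2) includes the two-level model in Equation (6) of [1] with any fixed positive atoms, after enlarging $A$. The empirical Bayes rule of that paper has $\bar\beta=20$.

Let $\theta^*$ be the mean of $F^*$, and let $y$ be an i.i.d. sample of size $n$ from $F^*$. Writing $\mathbb P^*$ for probability given $x$, define

$$P_1(x,\theta)=\mathbb P^*(\theta^*\ge\theta),\qquad P_{k+1}(x,\theta)=\mathbb P^*\{P_k^0(y,\theta^*)\le P_k(x,\theta)\}. \tag{3}$$

The superscript $0$ denotes the same recursion with $\beta=0$, so the inner levels are non-informative. Each $P_k$ is nonincreasing in $\theta$. The $k$-level upper limit with nominal error $\gamma$ is

$$U_k=\sup\{\theta\le\max_iX_i:\ P_k(X,\theta)>\gamma\}.$$

Apart from the cap at the sample maximum, $U_1$ is the outer percentile. The limit $U_2$ is the outer percentile at the level where the inner Rubin limits miss their own targets with frequency $\gamma$. It is Algorithm 1 of [1] with exact resampling distributions, one-sided calibration and no band.

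#### Notation Convention

We write $\varepsilon=a-1$ and assume $a\le\bar a$ for a fixed $\bar a<2$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $k,A,\bar\beta,\bar a$ and the constant $B$ introduced below. For a vector $x$, we write $\Sigma x$ for its sum and $\|x\|$ for its Euclidean norm.

## 3. Analytical Estimates at a Fixed Sample

The procedure is scale equivariant. We divide the data and the prior atoms by $n^{1/a}$, sort every sample in decreasing order, and put $M=x_1$. Define

$$e^*=n\theta^*-\Sigma x,\qquad d^*=n\theta^*-\Sigma y,\qquad p_k(x,d)=P_k\big(x,(\Sigma x+d)/n\big).$$

Then (3) reads

$$p_1(x,d)=\mathbb P^*(e^*\ge d),\qquad p_{k+1}(x,d)=\mathbb P^*\{p^0_k(y,d^*)\le p_k(x,d)\}, \tag{4}$$

and the normalized excess is

$$L_k:=n^{1-1/a}(U_k-\bar X)=\sup\{d\le nM-\Sigma x:\ p_k(x,d)>\gamma\}.$$

For $t\ge1$ and $B\ge A$, call $x$ **$(t,B)$-regular** if $x_n\ge B^{-1}n^{-1/a}$ and

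$$B^{-1}j^{-1/a}\le x_j\le Bj^{-1/a}\qquad\text{for all integers }t\le j\le n.$$

No upper bound is imposed on entries of rank below $t$. Regularity persists when $t$ or $B$ increases. It implies

$$\rho:=Mt^{1/a}\ge\frac1{2B},\qquad \|x\|^2\le CtM^2,\qquad \Sigma x\le4B^2M\sqrt{tn}. \tag{5}$$

The first bound follows from $M\ge x_{\min(\lceil t\rceil,n)}$. It gives $x_j\le M\min\{1,2B^2(t/j)^{1/a}\}$, and summation gives the other two. In particular, if $t\le n/C$ with $C$ large, then $\Sigma x\le nM/4$ and all prior atoms are at most $\min(M,Bt^{-1/a})$. In that case $y_1\le M$.

### 3.1. Two Inequalities for Dirichlet Weights

**Lemma 1** (Concentration). *Let $W\sim\mathrm{Dirichlet}(1,\dots,1)$ and $N\mid W\sim\mathrm{Multinomial}(n,W)$. For nonzero $v\in[0,m]^n$, let $S$ be either $\sum(nW_i-1)v_i$ or $\sum(N_i-1)v_i$. Then, for $z>0$,*

$$\mathbb P(|S|\ge z)\le2\exp\Big(-\min\Big\{\frac{z^2}{12\|v\|^2},\frac z{8m}\Big\}\Big).$$

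**Proof.** Write $W_i=E_i/\sum_jE_j$ with independent unit exponentials. Since $nW_i=\mathbb E[E_i\mid W]$, Jensen's inequality gives

$$\mathbb E\exp\Big(\sum nW_iu_i\Big)\le\prod(1-u_i)^{-1}\qquad(u_i<1).$$

Also $\mathbb E[\exp(\sum N_iu_i)\mid W]\le\exp\{\sum nW_i(e^{u_i}-1)\}$. For $|u|\le1/4$, both $-\log(1-u)-u$ and $-\log(2-e^u)-u$ are at most $3u^2$. Hence $\mathbb Ee^{\lambda S}\le\exp(3\lambda^2\|v\|^2)$ for $|\lambda|\le1/(4m)$. Apply Markov's inequality with $|\lambda|=\min\{z/(6\|v\|^2),1/(4m)\}$. $\square$

**Lemma 2** (Raising the first weight). *Let $W\sim\mathrm{Dirichlet}(w_1,\dots,w_n)$ with $w_1=1$ and $m=\sum w_i\in[n,2n]$. Put $h=(n/m)\sum w_ix_i$ and $\sigma^2=\sum w_ix_i^2$. If $h\le nM/2$ and $0\le u\le n/2$, then*

$$\mathbb P\Big(n\sum W_ix_i\ge h-M-2\sigma+uM/2\Big)\ge\tfrac12e^{-4u}.$$

**Proof.** Write $n\sum W_ix_i=W_1nM+(1-W_1)Z$, where $Z$ is independent of $W_1\sim\mathrm{Beta}(1,m-1)$. The Dirichlet moment formulas give $\mathbb EZ\ge h-M$ and $\operatorname{Var}Z\le n^2\sigma^2/\{m(m-1)\}\le2\sigma^2$. Thus $Z\ge z_0:=h-M-2\sigma$ with probability at least $1/2$. On that event,

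$$n\sum W_ix_i\ge z_0+W_1(nM-z_0)\ge z_0+nW_1M/2.$$

Finally, $\mathbb P(nW_1\ge u)=(1-u/n)^{m-1}\ge e^{-4u}$. $\square$

### 3.2. One Resampling Step

The next lemma identifies the worst synthetic samples that occur with probability $e^{-\Theta(t)}$. They omit the largest $t$ observations, while their target gives weight of order $t/n$ to the maximum.

**Lemma 3.** *For each $B\ge A$ there is a constant $K\ge2$, and for each $D\ge1$ a further constant $K_D\ge K$, with the following properties. Let $x$ be $(t,B)$-regular with $t\le n/K$.*

*(i) With probability at least $1-e^{-t}$, we have $e^*<KtM$, $d^*\le KtM$, and $y$ is $(Kt,4B)$-regular.*

*(ii) $\mathbb P^*(e^*\ge tM)\ge e^{-Kt}$.*

*(iii) If $t\le n/K_D$, then with probability at least $e^{-K_Dt}$ we have $d^*\ge DtM$, $y_1\le Bt^{-1/a}$, and $y$ is $(Kt,4B)$-regular.*

*(iv) If $t=2$ and $M\ge K$, then $\mathbb P^*(e^*\ge M/20)>1/4$. Also, with probability greater than $1/4$, we have $d^*\ge M/20$, $y_1\le B$, and $y$ is $(K,4B)$-regular.*

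The induction below uses the fact that $K$ does not depend on $D$.

**Proof.** Steps 1–3 treat $\beta=0$. Let $N_i$ count the draws of index $i$, so that

$$e^*=\sum(nW_i-1)x_i,\qquad d^*=e^*-\sum(N_i-1)x_i.$$

*Step 1 (typical behavior).* Put $S_j=N_1+\dots+N_j$ and $j_0=\lceil K_1t\rceil$. Let $\mathcal G$ be the event that

$$|S_j-j|<j/2\ \text{ for all }j_0\le j\le n,\qquad |\Sigma y-\Sigma x|\le K_1tM.$$

Apply Lemma 1 to indicator vectors and, using (5), to $x$. For a large constant $K_1$, both $\mathbb P^*(\mathcal G^c)$ and $\mathbb P^*(|e^*|\ge K_1tM)$ are at most $e^{-5t}$. On $\mathcal G$,

$$x_{\min(2j,n)}\le y_j\le x_{\lfloor j/2\rfloor+1}\qquad(2j_0\le j\le n),$$

so $y$ is $(4K_1t,2B)$-regular. This proves (i).

*Step 2 (rare behavior).* Lemma 2 with $w_i=1$, together with (5), shows that $e^*\ge uM/2-CtM$ with probability at least $e^{-4u}/2$. Taking $u$ to be a large multiple of $t$ proves (ii).

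For (iii), put $r=\lceil t\rceil\le n/2$. The vector $N$ is uniform on the nonnegative integer vectors with sum $n$. Hence

$$\mathbb P^*(N_1=\dots=N_r=0)=\prod_{i=1}^r\frac{n-i}{2n-i}\ge3^{-r}\ge e^{-3t}.$$

The intersection of this event with $\mathcal G$ depends only on $N$ and has probability at least $e^{-4t}$. On it, $y$ is $(4K_1t,2B)$-regular and $y_1\le Bt^{-1/a}$.

Given such an $N$, the weights are $\mathrm{Dirichlet}(1+N_1,\dots,1+N_n)$. Lemma 2 applies with

$$h=\tfrac12(\Sigma x+\Sigma y)\in[\Sigma y-K_1tM,\ nM/2],\qquad \sigma^2=\|x\|^2+\|y\|^2\le CtM^2.$$

It gives $d^*\ge uM/2-CtM$ with conditional probability at least $e^{-4u}/2$. Take $u=2(D+C)t$.

*Step 3 (one large observation).* Let $t=2$. Apply Lemma 1 to $(0,x_2,\dots,x_n)$, whose norm is at most $C$. Outside an event of probability $0.01$, the sample $y$ is $(C,2B)$-regular and

$$|e^*-(nW_1-1)M|\le C,\qquad |d^*-(nW_1-N_1)M|\le C.$$

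As $n\to\infty$, $\mathbb P^*(nW_1\ge1.1)\to e^{-1.1}>0.33$, and

$$\mathbb P^*(N_1=0,\ nW_1\ge0.1)=\frac{n-1}{2n-1}\Big(1-\frac{0.1}n\Big)^{2n-1}\to\tfrac12e^{-0.2}>0.4.$$

For $M$ and $n$ above a constant, both events in (iv) therefore have probability at least $0.3$, even with $M/15$ in place of $M/20$.

*Step 4 (the prior).* Generate the non-informative pair first. Independently draw $\omega$ and $G^*$, and replace each of the $n$ synthetic observations, with probability $\omega$, by a draw from $G^*$. This realizes (2). Let $J$ be the number of replacements. The pair $(\omega,J)$ is independent of the non-informative pair.

As in Lemma 1, $\mathbb E^*e^{\lambda n\omega}\le(1-\lambda)^{-\bar\beta}$ for $0\le\lambda<1$, and $\mathbb E^*[e^{\lambda J}\mid\omega]\le\exp\{n\omega(e^\lambda-1)\}$. Hence $n\omega+J\le Ct$ with probability at least $1-e^{-5t}$.

All data and atoms lie in $[B^{-1}n^{-1/a},M]$. The prior therefore changes $e^*$ and $d^*$ by at most $(n\omega+J)M$. It moves each order statistic by at most $J$ ranks, so an $(s,2B)$-regular sample becomes $(2\max(s,J),4B)$-regular. The inserted values are at most $Bt^{-1/a}$. Statement (i) follows by a union bound. Statements (ii) and (iii) follow by independence, after increasing $u$ by a constant multiple of $t$.

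For (iv), the expected absolute changes in $n\theta^*$ and $\Sigma y$ are each at most

$$\bar\beta\big(\Sigma x/n+An^{-1/a}\big)\le CM/\sqrt n.$$

For large $n$, with probability at least $0.98$, both changes are below $M/200$ and $J\le C$. The margins in Step 3 absorb these losses. $\square$

### 3.3. The Size of the Calibrated Limit

Define

$$b_k=1+\frac{k-1}a\in[1,k],\qquad \Lambda_k(M,t)=M^kt^{b_k}=tM\rho^{k-1}.$$

**Proposition 1** (Effect of $k$ levels). *For each $k\ge1$ and $B\ge A$ there is $C\ge1$ such that, if $x$ is $(t,B)$-regular and $\Lambda_k(M,t)\le nM/C$, then*

$$p_k\big(x,C\Lambda_k(M,t)\big)\le e^{-t},\qquad p_k\big(x,\Lambda_k(M,t)\big)\ge e^{-Ct}. \tag{6}$$

**Proof.** By (5), $\Lambda_k(M,t)/M\ge(2B)^{1-k}t$. The size condition thus ensures the restrictions on $t$ in Lemma 3 once $C$ is large. For $k=1$, the claim is Lemma 3(i,ii). We prove both inequalities together by induction.

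*Step 1 (the inner level).* Let $C_0$ be the constant for level $k$ and regularity constant $4B$. It is valid for both $p_k$ and $p_k^0$. Write $b=b_k$ and $t_1=t\rho^{1/b}\ge t/(2B)$. Direct substitution gives

$$\Lambda_k(t^{-1/a},t_1)=tM,\qquad \Lambda_k(M,t_1)=\Lambda_{k+1}(M,t). \tag{7}$$

Put $H=K(8BK)^k$ and $s=Ht_1$, so that $s\ge Kt$. We apply the induction hypothesis at levels between $s$ and $2C_0s$, to samples with maximum $m\le M$. Its size condition holds when $C\ge C_0(2C_0H)^k$, because

$$\frac{\Lambda_k(m,2C_0s)}m\le(2C_0H)^k\,\frac{\Lambda_{k+1}(M,t)}M\le\frac n{C_0}.$$

*Step 2 (the first inequality).* On the event in Lemma 3(i), the bound (5) for $y$ gives $y_1\ge(8BK)^{-1}t^{-1/a}$. By (7),

$$\Lambda_k(y_1,s)\ge(8BK)^{-k}H\,tM=KtM\ge d^*.$$

Hence $p_k^0(y,d^*)\ge e^{-C_0s}$ on this event. At the point

$$d=C_0\Lambda_k(M,2C_0s)\le C\Lambda_{k+1}(M,t),$$

the induction hypothesis gives $p_k(x,d)\le e^{-2C_0s}<e^{-C_0s}$. The event in (4) can therefore occur only outside the event in Lemma 3(i). Thus $p_{k+1}(x,d)\le e^{-t}$.

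*Step 3 (the second inequality).* Since $s\ge\max(t,t_1)$, (7) and the induction hypothesis give

$$p_k\big(x,\Lambda_{k+1}(M,t)\big)\ge p_k\big(x,\Lambda_k(M,s)\big)\ge e^{-C_0s}.$$

Take $D=C_0(BC_0H)^k$. On the event in Lemma 3(iii),

$$C_0\Lambda_k(y_1,C_0s)\le DtM\le d^*,$$

so $p_k^0(y,d^*)\le e^{-C_0s}$. By (4), $p_{k+1}(x,\Lambda_{k+1}(M,t))\ge e^{-K_Dt}$. Enlarging $C$ completes the induction. $\square$

**Corollary 1.** *For each $k$ and $B\ge A$ there are $c,C>0$ such that the following hold for all $\gamma\le1/4$.*

*(a) If $x$ is $(t,B)$-regular and $t\ge\log(1/\gamma)$, then $L_k\le C\Lambda_k(M,t)$.*

*(b) If $x$ is $(t,B)$-regular, $Ct<\log(1/\gamma)$ and $\Lambda_k(M,t)\le nM/C$, then $L_k\ge\Lambda_k(M,t)$.*

*(c) If $x$ is $(2,B)$-regular, $M\ge C$ and $M^{k-1}\le n/C$, then $L_k\ge cM^k$.*

**Proof.** Part (a) follows from (6) when the size condition holds, and from $L_k\le nM$ otherwise. In (b) and (c), the claimed bounds lie below the cap, since $nM-\Sigma x\ge nM/2$. Part (b) then follows from (6).

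For $k=1$, part (c) is Lemma 3(iv). To prove it at level $k+1$, keep $C_0$ and $b$ from the preceding proof. Put $c_1=(20B^kC_0^{k+1})^{-1}$ and define $s$ by $s^b=c_1M$. For large $C$ we have $s\ge K$, and the size condition holds at levels $s$ and $C_0s$ because $M^k\le n/C$.

On the second event in Lemma 3(iv), $C_0\Lambda_k(y_1,C_0s)\le M/20\le d^*$. Two applications of (6) give

$$p_k^0(y,d^*)\le e^{-C_0s}\le p_k\big(x,\Lambda_k(M,s)\big)=p_k(x,c_1M^{k+1}).$$

Thus $p_{k+1}(x,c_1M^{k+1})>1/4$. $\square$

## 4. Coverage and Length

### 4.1. The Sample Given Its Maximum

Write $X_i=Q(V_i)$ with independent uniform variables $V_i$. Let $\xi_1<\dots<\xi_n$ be the ordered values of $nV_i$, and put $\xi=\xi_1$. Its density is $(1-\xi/n)^{n-1}$ on $(0,n)$, which is at most 1 and tends to $e^{-\xi}$. By (1),

$$A^{-1}\xi_j^{-1/a}\le x_j\le A\xi_j^{-1/a}. \tag{8}$$

Put $\Delta=n^{1-1/a}(\mu-\bar X)$. Then $U_k<\mu$ exactly when $L_k<\Delta$.

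**Lemma 4.** *(i) There is $B=B(A)$ such that, for all $t\ge\max(2,\xi)$,*

$$\mathbb P\{x\text{ is not }(t,B)\text{-regular}\mid\xi\}\le e^{-t}.$$

*(ii) We have $\Delta=\Delta_0-M+R+r_n$, where $\Delta_0$ and $r_n$ are functions of $\xi$ and $n$, $r_n\to0$ at each fixed $\xi$, and*

$$A^{-2}M\xi/\varepsilon\le\Delta_0\le2A^2M\xi/\varepsilon.$$

*For $\xi\le n/2$ and $z>0$,*

$$\mathbb E[R^2\mid\xi]\le C\xi M^2,\qquad \mathbb P(R\ge z\mid\xi)\le\exp\{-cz^2/(\xi M^2)\}.$$

**Proof.** Given $\xi$, the other $n-1$ values $nV_i$ are independent and uniform on $(\xi,n)$.

(i) For $v\le n$, the number of these values below $v$ is binomial with mean between $(v-\xi)/2$ and $v$. For $j\ge\max(2,\xi)$ and $\kappa\ge6$, the usual binomial tail bounds give

$$\mathbb P(\xi_j<j/\kappa\mid\xi)\le(2e/\kappa)^{j-1},\qquad \mathbb P(\xi_j>\kappa j\mid\xi)\le e^{-(\kappa-1)j/16}.$$

For a large absolute constant $\kappa$, their sum over $j\ge t$ is at most $e^{-t}$. Take $B=\kappa A$ and use (8). The bound on $x_n$ in the definition of regularity always holds.

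(ii) Let $-R$ be the sum of the other $n-1$ rescaled observations, centered given $\xi$. The decomposition holds with

$$\Delta_0=n^{1-1/a}\int_0^{\xi/n}Q,\qquad r_n=n^{-1/a}\,\frac{1-\xi}{1-\xi/n}\int_{\xi/n}^1Q.$$

Since $\int_0^1Q=\mu<\infty$, we have $r_n\to0$. The bounds on $\Delta_0$ follow from (1) and (8).

The conditional second moments of the $n-1$ uncentered summands add to at most

$$2n^{1-2/a}\int_{\xi/n}^1Q^2\le C\xi^{1-2/a}\le C\xi M^2.$$

This proves the variance bound. The summands are nonnegative, so $e^{-v}\le1-v+v^2/2$ and Chernoff's method give the one-sided tail bound. $\square$

From now on, $B$ is the constant of Lemma 4.

### 4.2. What Calibration Buys

**Proposition 2** (Coverage of $k$ levels). *Fix $k\ge1$, $A\ge1$ and $\bar\beta\ge0$. There are $a_0\in(1,3/2]$ and $c,C>0$, depending only on these quantities, such that for all $a\in(1,a_0]$, $F\in\mathcal P(a,A)$ and $\gamma\in(0,1/4]$,*

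$$\gamma^{\,C(a-1)^{1/k}}\le\liminf_{n\to\infty}\mathbb P(U_k<\mu)\le\limsup_{n\to\infty}\mathbb P(U_k<\mu)\le\gamma^{\,c(a-1)^{1/k}}.$$

**Proof.** Take $\bar a=3/2$. Put $t=\log(1/\gamma)>1$, $b=b_k$ and $\eta=\varepsilon^{1/b}$. Since $0\le1/b-1/k\le\varepsilon$ and $\varepsilon^{-\varepsilon}<2$,

$$\varepsilon\le\eta\le\varepsilon^{1/k}\le2\eta.$$

It suffices to prove the bounds $e^{-C\eta t}$ and $e^{-c\eta t}$. By (8), $M^{k-1}$ is within a constant factor of $\xi^{1-b}$. In each step we fix $\xi$, let $n\to\infty$, and then integrate using Fatou's lemma.

*Step 1 (lower bound on the error).* Let $H$ be a large constant, fixed below, and choose $a_0$ so that $(H+1)\eta\le1/2$. For $\xi\ge2H\eta t$, put

$$t'=\frac{\xi}{H\eta}\ge\max(2t,\xi).$$

By Lemma 4(i) and Corollary 1(a), with conditional probability at least $1-e^{-t'}$,

$$L_k\le CM\xi^{1-b}t'^{\,b}\le\frac{CM\xi}{H\varepsilon}.$$

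Also $M\le M\xi/(H\varepsilon)$. For $H$ large and then $n$ large, it follows that $L_k+M+|r_n|<\Delta_0/2$. The limit then misses $\mu$ unless $R<-\Delta_0/2$. By Chebyshev's inequality, that event has conditional probability at most $C\varepsilon^2/\xi\le\eta$, again for $H$ large. Therefore

$$\liminf_n\mathbb P(U_k<\mu)\ge\int_{2H\eta t}^\infty e^{-\xi}\big(1-\eta-e^{-\xi/(H\eta)}\big)\,d\xi\ge e^{-2H\eta t}\{1-(H+1)\eta\}\ge e^{-C\eta t}.$$

*Step 2 (upper bound for small $\gamma$).* Let $C_1\ge1$ be the constant in Corollary 1(b). Put $\tau=t/(2C_1)$ and suppose $\tau\ge4$. Let $\delta\le1/(2C_1)$ be a small constant, and fix $\xi\le\delta\eta t$, so that $\xi\le\tau$.

For large $n$, with conditional probability at least $1-e^{-\tau}$,

$$L_k\ge M^k\tau^b\ge\ell:=cMt\,(t/\xi)^{b-1}\ge cMt.$$

For $\delta$ small,

$$\Delta_0/\ell\le C(\xi/t)^b/\varepsilon\le C\delta\le1/2.$$

Since $r_n\le M$ eventually, a miss then requires $R>\ell/2$. By Lemma 4(ii), this has conditional probability at most $\exp(-ct^2/\xi)\le\exp(-ct/\delta)\le e^{-\tau}$.

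Put $\zeta=e^{-\delta\eta t/2}$. Then $\zeta\ge e^{-\tau/2}\ge4e^{-\tau}$, and

$$\limsup_n\mathbb P(U_k<\mu)\le\zeta^2+2e^{-\tau}(1-\zeta^2)\le\zeta^2+\zeta(1-\zeta)=\zeta.$$

*Step 3 (upper bound for the remaining $\gamma$).* Suppose $t<8C_1$, and fix $\xi\le\delta\eta$ with $\delta$ small. Then $M$ is large by (8). By Corollary 1(c), for large $n$ and with conditional probability at least $1-e^{-2}$,

$$L_k\ge cM\xi^{1-b}\ge\Delta_0,$$

where the last inequality uses $\xi^b/\varepsilon\le\delta$. A miss then requires $R>M-r_n\ge M/2$, which has conditional probability at most $C\xi\le1/4$.

The lower limit of the coverage is thus at least $(1-e^{-\delta\eta})/2\ge\delta\eta/4$. Because $t$ is bounded, the upper limit of the error is at most $e^{-c\eta t}$. $\square$

Two consequences follow. First, $C\varepsilon^{1/k}<1$ for small $\varepsilon$. For each $k$, a single Pareto law therefore makes the procedure undercover at every nominal error $\gamma\le1/4$. The support ceiling $1-F(\mu^-)^n$ of [1] tends to one, so it does not detect this failure.

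Second, the case $k=1$ bounds every calibration rule whose one-sided level stays above some $\gamma_0\le1/4$. Once the sample maximum exceeds $A$, the endpoint of such a rule is at most $U_1$ at level $\gamma_0$. Its large-sample coverage is therefore at most $C\varepsilon\log(1/\gamma_0)$. This includes the two-sided rule of [1] with exact percentiles, for which $\gamma_0=0.015$ at nominal coverage 90%. To attain the order $\sqrt\varepsilon$, a band must reach down to $\exp(-c/\sqrt\varepsilon)$.

### 4.3. What Calibration Costs

**Proposition 3** (Length of $k$ levels). *Fix $a\in(1,2)$, $k\ge1$, $A$, $\bar\beta$ and $\gamma\in(0,1/4]$, and allow constants to depend on all of them. For $F\in\mathcal P(a,A)$ and $z\ge1$ with $z^{k-1}\le cn^k$,*

$$cz^{-a/k}\le\mathbb P\{n^{1-1/a}(U_k-\bar X)>z\}\le Cz^{-a/k}. \tag{9}$$

*As $n\to\infty$, $\mathbb E(U_1-\bar X)_+\asymp n^{1/a-1}$, whereas*

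$$\mathbb E(U_k-\bar X)_+\asymp n^{\frac1a-\frac{a-1}{k-1}}\qquad(k\ge2). \tag{10}$$

*In particular, $\mathbb EU_2\to\infty$ if and only if $a<(1+\sqrt5)/2$, and $\mathbb EU_k\to\infty$ for every $k\ge3$.*

**Proof.** *Step 1 (upper tail bound).* Put $t_*=\max\{2,\log(1/\gamma)\}$ and $t'=(z\xi^{k/a}/C_2)^{1/b_k}$, with $C_2$ large. If $t'\ge\max(t_*,\xi)$, then Corollary 1(a), Lemma 4(i) and (8) give $\mathbb P(L_k>z\mid\xi)\le e^{-t'}$. If $t_*\le t'<\xi$, then $\xi>1$, and hence $\xi>(z/C_2)^{1/b_k}$. If $t'<t_*$, use $1\le e^{t_*-t'}$.

Since $\mathbb P(\xi>v)\le e^{-v}$, we obtain for all $z\ge1$

$$\mathbb P(L_k>z)\le e^{t_*}\int_0^\infty e^{-(z\xi^{k/a}/C_2)^{1/b_k}}d\xi+e^{-(z/C_2)^{1/b_k}}\le Cz^{-a/k}.$$

*Step 2 (lower tail bound).* Consider the event that $x$ is $(2,B)$-regular and

$$\tfrac12\delta z^{-a/k}\le\xi\le\delta z^{-a/k}.$$

For fixed $\delta\le1$, it has probability at least $cz^{-a/k}$. On it, $M$ is within a constant factor of $\delta^{-1/a}z^{1/k}$. Choose $\delta$ small, and then choose the constant in $z^{k-1}\le cn^k$ small. Corollary 1(c) applies and gives $L_k>z$. This proves (9).

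*Step 3 (expectations).* For $k=1$, integrating (9) gives $\mathbb E(L_1)_+\asymp1$. For $k\ge2$, put $z_n=n^{k/(k-1)}$. The lower bound in (9) at a small multiple of $z_n$ gives $\mathbb E(L_k)_+\ge cz_n^{1-a/k}$.

Since $L_k\le nM$, (8) also gives $\mathbb P(L_k>z)\le(An/z)^a$. Using Step 1 and $1<a<k$,

$$\mathbb E(L_k)_+\le1+C\int_1^{z_n}z^{-a/k}dz+\int_{z_n}^\infty(An/z)^adz\le Cn^{(k-a)/(k-1)}.$$

The two bounds have the same order. Multiplying by $n^{1/a-1}$ proves (10).

Finally, $(U_k-\bar X)_+\le U_k\le\bar X+(U_k-\bar X)_+$. So for $k\ge2$, $\mathbb EU_k$ diverges exactly when $a(a-1)<k-1$. $\square$

Two populations used in [1] illustrate the result. The second moment of a $t_3$ variable is a mean with $a=3/2$, and that of a Pareto(2.5) variable is a mean with $a=5/4$. For these targets, the expected upper limit of the unrestricted two-level procedure grows like $n^{1/6}$ and $n^{11/20}$, respectively.

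### 4.4. A Correct Base Measure

So far the prior has been bounded. We now allow any amount of prior mass, with the true population as base measure, but keep the band.

Let $Z_1,Z_2,\dots$ be a finite or countable i.i.d. sequence from $F$. The first $n$ terms are the data, and the others are prior atoms. Let $T=\sum W_iZ_i$, where the weights are nonnegative, sum to one and are independent of $(Z_i)$. Percentiles of $T$ are computed given the data and any atoms that are held fixed.

This covers the model of [1] with atoms drawn from $F$, at any resolution and any data-independent concentrations. It also covers its Dirichlet-process form and deeper hierarchies.

**Proposition 4** (A correct prior with bounded calibration). *Let $1<a\le3/2$ and $F\in\mathcal P(a,A)$. If $U$ is at most the conditional $(1-\gamma_0)$-quantile of $T$, then for every $n$,*

$$\mathbb P(U\ge\mu)\le\frac{5A^{3a}(a-1)}{\gamma_0}.$$

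**Proof.** *Step 1 (fixed weights).* Condition on $W=w$, and put $h=(\sum w_i^a/\varepsilon)^{1/a}\ge\sup_iw_i$. By (1), $\mathbb P(Z_i>z)\le(A/z)^a$ for $z>0$, and $\mathbb P(Z_i>z)\ge(Az)^{-a}$ for $z\ge1$.

Let $T'=\sum\min(w_iZ_i,h)$. A union bound gives $\mathbb P(T\ne T')\le A^a\varepsilon$. Moreover,

$$\mu-\mathbb ET'\ge A^{-a}\sum w_i^a\int_h^\infty v^{-a}dv=A^{-a}h,$$

$$\operatorname{Var}T'\le A^a\sum w_i^a\int_0^h2v^{1-a}dv\le4A^a\varepsilon h^2.$$

Chebyshev's inequality yields $\mathbb P(T\ge\mu)\le A^a\varepsilon+4A^{3a}\varepsilon\le5A^{3a}\varepsilon$. The bound does not depend on $w$, so it holds unconditionally.

*Step 2 (the percentile).* If $U\ge\mu$, the conditional probability of $T\ge\mu$ is at least $\gamma_0$. Markov's inequality and Step 1 finish the proof. $\square$

Propositions 2 and 4 separate calibration from prior information. Fix $A$, $\gamma$ and $\gamma_0$, and let $a\downarrow1$. One unrestricted calibration round with no prior then covers more often, in large samples, than any of these correctly centered procedures. The ratio is at least of order $(a-1)^{-1/2}$.

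## 5. Discussion and Related Work

### 5.1. Related Work

The outer model and the calibration against each synthetic world's own target are taken from Campirán García [1]. The recursion (3) is Beran's prepivoting [4] applied to that scheme; see also Loh [5] and Hall and Martin [6]. Cavaliere et al. [8] show that prepivoting can repair an invalid bootstrap when the limiting law of its $p$-value can be estimated. Proposition 2 gives a setting in which no fixed number of full-size Dirichlet resampling rounds achieves such a repair.

The closest results for heavy tails are those of Athreya [7], Knight [9] and Hall [10]. They concern a single bootstrap level, whose law remains random in the limit because it depends on the largest observations. Our conditioning on uniform order statistics follows the approach of LePage, Woodroofe and Zinn [11]. Lemmas 1 and 4 and Proposition 4 use standard exponential-moment and truncation arguments. We know of no earlier result giving the coverage or length rates of iterated calibration in this regime.

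Bahadur and Savage [12] rule out useful uniform inference on a mean over unrestricted classes of laws. The failure here occurs at a fixed Pareto law, where other methods, such as self-normalized subsampling [13], are consistent. Taddy et al. [14] combine Dirichlet weights with a fitted parametric tail.

Recent work gives Dirichlet-weighted intervals with finite-sample validity. Ming et al. [15] treat bounded data, building on the proof of Gaffke's conjecture by Vlassis and Thomas. Ramdas and Martinez-Taboada [16] treat unbounded data under known tail or moment bounds. These methods add a pseudo-observation whose location is set by the assumptions, and they do not calibrate by resampling.

### 5.2. Interpretation

The table summarizes the rates for a bounded prior and fixed $\gamma\le1/4$.

| Levels | Order of large-sample coverage as $a\downarrow1$ | Tail exponent of $L_k$ | Order of $\mathbb E(U_k-\bar X)_+$ |
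|---|---|---|---|
| $1$ | $a-1$ | $a$ | $n^{1/a-1}$ |
| $2$ | $(a-1)^{1/2}$ | $a/2$ | $n^{1+1/a-a}$ |
| $k\ge3$ | $(a-1)^{1/k}$ | $a/k$ | $n^{1/a-(a-1)/(k-1)}$ |

The gain and the cost have the same source. Each calibration round multiplies the excess by the factor $\rho$ of Proposition 1, which compares the sample maximum with the observation of rank about $\log(1/\gamma)$. The band in the IBDB prevents this multiplication. It keeps the expected excess small, but it also gives up the improvement in the order of coverage.

### 5.3. Limitations and Future Work

The rates are sharp up to constants, which we have not computed. Undercoverage is proved only for $a$ near 1, and the threshold depends on $k$. Proposition 2 therefore does not decide the coverage at $a=3/2$, although Proposition 3 applies there.

The results concern means, including second moments, and do not cover the standard deviation itself. Propositions 2 and 3 use one-sided calibration with exact Dirichlet resampling distributions. We have not treated iterated multinomial resampling, or unrestricted calibration combined with a prior whose concentration grows with $n$.

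The main remaining question is how many levels are needed to reach a prescribed coverage as $a\downarrow1$. The rate $(a-1)^{1/k}$ suggests a number of order $\log\{1/(a-1)\}$. A proof would require control of the constants in Proposition 1 as $k$ grows.
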